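# Node-Level Counts on Weisfeiler–Leman-Uniform Graphs: All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is *F-irregular* if its vertices lie in pairwise different numbers of copies of $F$. Chartrand, Erdős and Oellermann asked in 1988 whether a regular graph can be $K_3$-irregular, and such graphs were recently found. Regularity is only the first level of the Weisfeiler–Leman hierarchy. We settle the question for every pattern at every higher level: for $k\ge2$, some $F$-irregular graph has a single $k$-WL vertex colour if and only if some quotient of $F$ has treewidth greater than $k$. This follows from a general dichotomy. Every linear combination of node-level homomorphism counts is either constant on each graph with a single $k$-WL vertex colour, or injective on infinitely many of them. Its homomorphism basis tells which case holds, and one graph serves any finite family of such parameters. We obtain the analogous classification for walk-regular graphs.

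## 1 Introduction

Every graph with at least two vertices has two vertices of equal degree. Chartrand et al. (1987) therefore introduced the *$F$-degree* of a vertex, the number of copies of $F$ that contain it. A graph with at least two vertices is *$F$-irregular* if its $F$-degrees are pairwise distinct. Chartrand, Erdős and Oellermann (1988) asked whether a regular graph can be $K_3$-irregular. The first examples were found by Stevanović et al. (2024).

**How Regular Can an Irregular Graph Be?** A graph is regular exactly when the 1-dimensional Weisfeiler–Leman algorithm gives all its vertices the same colour. Call a graph *$k$-WL-uniform* if the $k$-dimensional algorithm does so. For $k=2$, this already forces the edge set to be a union of classes of a homogeneous coherent configuration. For $k$ at least the number of vertices, it forces vertex-transitivity. The question of Chartrand, Erdős and Oellermann is thus the first case of the following problem.

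> For which $F$ and $k$ is there a $k$-WL-uniform $F$-irregular graph?

**Example 1.1.** Let $k=2$ and $F=K_4$. Cai–Fürer–Immerman graphs provide *two* vertices with the same 2-WL colour and different $K_4$-degrees. However, these graphs have many automorphisms, and each automorphism forces ties. We need a graph in which 2-WL separates no pair of vertices, while the $K_4$-degree separates every pair. △

**The Basis Gives the Answer.** Jin et al. (2024) study which counts should be supplied to a graph neural network. They expand a node-level count into anchored homomorphism counts, and separate the terms that WL already knows from those it does not. We apply this idea to irregularity. On a uniform graph, the known parts become constants, and what remains is a polynomial in the unknown parts.

**Example 1.2.** Let $A$ be $K_4$ with a pendant edge, anchored at its cut vertex. Then
$$\mathsf{Sub}(A,G,v)=\tfrac16\mathsf{Hom}(A,G,v)-\tfrac12\mathsf{Hom}(K_4,G,v).$$
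On a $d$-regular graph this equals $\frac{d-3}{6}\,\mathsf{Hom}(K_4,G,v)$. So for $d>3$, it suffices to make one basis term injective. △

We build uniform graphs in which each unknown basis term can be varied without disturbing the smaller ones. Each ranges over almost $n^3$ values, where $n$ is the number of vertices, and this is enough to avoid all ties.

**Contributions.**

- For every $k\ge2$, we determine which node-level motif parameters can be injective on a $k$-WL-uniform graph (Theorem 4.3).
- We solve the problem above for all $F$ and all $k\ge2$ (Corollary 4.4).
- We do the same for induced counts and homomorphism counts (Corollary 4.5).
- We prove the corresponding dichotomy for walk-regular graphs (Theorem 4.6).

## 2 Related Work

Chartrand et al. (1987) conjectured that $F$-irregular graphs exist for every connected $F$ with at least three vertices. Proofs were given by Schreib (2026) and by Dovzhenok and Filuta (2026), and Dovzhenok (2026) treats disconnected patterns. These results impose no regularity on the host.

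An $r$-regular $K_3$-irregular graph exists exactly when $r\ge9$ (Hak et al., 2025, 2026; Zhang, 2026a). The closest work to ours is Zhang (2026b), on the degrees of regular $F$-irregular graphs for general patterns. These papers concern the level $k=1$. We know of no earlier statement or solution of the problem for $k\ge2$ or for walk-regular hosts.

Dvořák (2010) characterised $k$-WL by homomorphism counts. Neuen (2024) and Lanzinger and Barceló (2024) showed that the WL dimension of a subgraph count, and of a general motif parameter, is the largest treewidth in its basis. Their lower bounds separate one pair of WL-equivalent graphs. We have to separate all pairs of vertices inside one graph.

Our construction borrows several ideas. The parity gadgets come from Cai et al. (1992), in a form close to that of Roberson (2022), who also showed that a pattern needs enough edges to detect a twist. Destroying automorphisms by parity constraints that counting logic cannot detect is the idea behind the multipedes of Gurevich and Shelah (1996). Joining vector-space fibres along hyperplanes appears in Fon-Der-Flaass (2002). Factoring rooted counts at cut vertices is standard, and is used by Barceló et al. (2021). Our additions are a placement of the gadgets that leaves only one WL colour, and a weighting that turns their parities into the binary digits of a single count.

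## 3 Background

**Graphs and Blocks.** Graphs are finite and simple. A *block* is a bridge or a maximal 2-connected subgraph. An *anchored graph* has a distinguished vertex $\circledast$, which isomorphisms must preserve.

We write $\mathsf{Hom}(A,G,v)$ for the number of homomorphisms $A\to G$ that send $\circledast$ to $v$. Likewise, $\mathsf{Sub}(A,G,v)$ and $\mathsf{IndSub}(A,G,v)$ count the subgraphs and induced subgraphs of $G$ that are isomorphic to $A$ when anchored at $v$. The $F$-degree is the sum of $\mathsf{Sub}(A,G,v)$ over the non-isomorphic anchorings $A$ of $F$. The *induced $F$-degree* is defined in the same way from $\mathsf{IndSub}$.

**Node-Level Motif Parameters.** A *node-level motif parameter* is a finite rational combination
$$\Gamma(G,v)=\sum_A\alpha_A\mathsf{Hom}(A,G,v)$$
over non-isomorphic anchored graphs. The graphs with $\alpha_A\ne0$ form its *basis*. Subgraph counts are an example (Jin et al., 2024, Section 4.4 and Appendix A, following Curticapean et al., 2017):
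$$\mathsf{Sub}(A,G,v)=\frac1{|\mathrm{Aut}(A)|}\sum_\rho(-1)^{|V(A)|-|\rho|}\prod_{S\in\rho}(|S|-1)!\;\mathsf{Hom}(A/\rho,G,v).\tag{1}$$
Here $\rho$ ranges over partitions of $V(A)$ into independent sets, and the quotient $A/\rho$ is anchored at the part containing $\circledast$. The set of such quotients of an unanchored graph $F$ is $\mathsf{Spasm}(F)$.

**Weisfeiler–Leman and Treewidth.** We use the folklore version of $k$-WL, and the colour of $v$ is the stable colour of $(v,\dots,v)$. We rely on two published results.

**Fact 3.1** (Dvořák, 2010, with Cai et al., 1992). *Vertices $v,v'$ of $G$ have the same $k$-WL colour if and only if $\mathsf{Hom}(A,G,v)=\mathsf{Hom}(A,G,v')$ for every anchored graph $A$ of treewidth at most $k$.*

**Fact 3.2** (Seymour and Thomas, 1993). *A graph $B$ of treewidth greater than $k$ has a haven: a map that assigns to each $S\subseteq V(B)$ with $|S|\le k+1$ a component $\beta_B(S)$ of $B-S$, such that $\beta_B(S)\subseteq\beta_B(S')$ whenever $S'\subseteq S$.*

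## 4 What a Single Count Can Do

All proofs are in Appendix A.

### 4.1 It Is All or Nothing

Fix $k\ge2$. A block is *soft* if its treewidth is at most $k$, and *hard* otherwise. A soft block $B$ of an anchored or unanchored graph is *removable* if it has a vertex $b$ such that no vertex of $B-b$ is a cut vertex or the anchor.

**Definition 4.1.** A *gadget* is a connected graph with at least one edge, of one of two kinds.

- An *open gadget* is an anchored graph $P$ that has no removable block and for which $P-\circledast$ is connected.
- A *closed gadget* is an unanchored graph that has no removable block, or that consists of one 2-connected soft block. In the latter case it is a *soft gadget*.

Each open gadget $P$ has a *node variable* $X_P$, which stands for $\mathsf{Hom}(P,G,v)$. The *global variables* are the order $n$ of $G$, its degree $d$, and $\tau_T=\mathsf{Hom}(T,G)/n$ for each closed gadget $T$.

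**Proposition 4.2.** *For every anchored graph $A$ one can compute a monomial $M_A$ in these variables that equals $\mathsf{Hom}(A,G,v)$ on all $k$-WL-uniform graphs. The monomial determines $|V(A)|$. It contains a node variable if and only if the component of the anchor has a hard block.*

The *normal form* of $\Gamma$ is the polynomial $R_\Gamma=\sum_A\alpha_AM_A$. If it contains no node variable, then $\Gamma$ is constant on each uniform graph. Our main result is that nothing else can prevent injectivity.

**Theorem 4.3.** *Let $k\ge2$, and let $\Gamma_1,\dots,\Gamma_r$ be node-level motif parameters whose normal forms each contain a node variable. There are infinitely many $k$-WL-uniform graphs $G$ such that every $\Gamma_i(G,\cdot)$ is injective.*

Hence a parameter that separates two vertices of some uniform graph separates all vertices of another.

### 4.2 It Decides Irregularity

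**Corollary 4.4.** *Let $k\ge2$. A $k$-WL-uniform $F$-irregular graph exists if and only if some graph in $\mathsf{Spasm}(F)$ has treewidth greater than $k$. In that case there are infinitely many. The same criterion decides whether $\mathsf{Sub}(A,G,\cdot)$ can be injective, for each anchoring $A$ of $F$.*

Taking $F=K_{k+2}$ gives the largest possible gap between consecutive WL levels. By Fact 3.1, $k$-WL puts all vertices of the resulting graphs in one class, while $(k+1)$-WL puts each vertex in a class of its own.

### 4.3 It Goes Beyond Subgraph Counts

**Corollary 4.5.** *Let $k\ge2$. Each count below is injective on infinitely many $k$-WL-uniform graphs if its condition holds. Otherwise it is constant on each such graph.*

| Count | Condition |
|---|---|
| Induced $F$-degree, or $\mathsf{IndSub}(A,G,\cdot)$ for an anchoring $A$ of $F$ | $F$ has at least $k+2$ vertices |
| $\mathsf{Hom}(A,G,\cdot)$ | The component of the anchor has treewidth greater than $k$ |

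Theorem 4.3 handles finitely many parameters at once. So for any bound on the pattern size, there is one uniform graph on which every count that meets its condition in Corollary 4.4 or 4.5 is injective, and all the others are constant.

### 4.4 It Works for Walk-Regular Graphs

A graph is *walk-regular* if, for each $\ell$, the number of closed walks of length $\ell$ is the same at every vertex.

**Theorem 4.6.** *Redefine a block to be soft if it is an edge or a cycle. Then Proposition 4.2 and Theorem 4.3 hold with walk-regular graphs in place of $k$-WL-uniform graphs. In particular, a walk-regular $F$-irregular graph exists if and only if some graph in $\mathsf{Spasm}(F)$ has a block that is neither an edge nor a cycle.*

For example, $K_4$ minus an edge is a quotient of $C_6$. So there are walk-regular graphs in which no two vertices lie on the same number of 6-cycles.

## 5 Discussion and Future Work

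At every WL level above the first, a node-level count either carries no information on uniform graphs or can identify every vertex.

Our proof needs hard blocks to have at least four vertices, so Theorem 4.3 does not cover $k=1$. We also do not determine the possible orders and degrees of the hosts. A further question is which patterns admit a *strongly regular* $F$-irregular graph. Strong regularity constrains every pair of vertices, and our construction does not provide it.

## A Technical Details

*Proof of Proposition 4.2.* Let $B$ be a removable block of $A$, with $b$ as in the definition. By Fact 3.1, every homomorphism from $A-(V(B)\setminus\{b\})$ to a uniform graph $G$ has exactly $\mathsf{Hom}(B,G)/n$ extensions to $A$. Delete these vertices and record the factor $\tau_B$, or $d$ if $B$ is an edge. Repeat, in any fixed order, until no block is removable.

Each remaining component without the anchor is a single vertex or a closed gadget $T$. It contributes $n$ or $n\tau_T$, respectively. The component of the anchor splits at $\circledast$ into open gadgets $P$, each of which contributes $X_P$. Let $M_A$ be the product of all these factors.

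Give $n$ and $d$ weight 1, and give the variable of a gadget $C$ weight $|V(C)|-1$. Then $M_A$ has weight $|V(A)|-1$. Hard blocks are never deleted, while a component whose blocks are all soft shrinks to one vertex. This proves the last assertion. ∎

**Lemma A.1.** *Let $C$ be a gadget that is not soft, and let $S\subseteq V(C)$ with $|S|\le1$. Every component $K$ of $C-S$ contains the anchor, or contains $B-S$ for some hard block $B$.*

*Proof.* Suppose that $K$ contains no anchor. If $S=\emptyset$, take a block $B$ with at most one cut vertex. If $S=\{s\}$, root the block tree at $s$ and take a leaf block $B$ inside $C[K\cup\{s\}]$. In both cases $B-S\subseteq K$, and $B$ would be removable if it were soft. ∎

Taking $S=\{\circledast\}$ shows that every open gadget has a hard block, and hence at least four vertices. Also, every non-anchor vertex of a gadget has degree at least 2, since otherwise its edge would be removable.

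Call a set $D$ of edges of a gadget *balanced at* $c$ if either

- $D$ contains no edge at $c$, or
- $c$ is not the anchor and $D$ contains all edges at $c$.

The sets balanced at $c$ are closed under symmetric difference. A single edge is unbalanced at both ends. Connectivity gives the following observation.

**(★)** *If $D$ is balanced at every vertex of a connected vertex set $K$, then $D$ contains all or none of the edges that meet $K$. If $K$ contains the anchor, then $D$ contains none of them.*

### A.1 The Construction

Let $\mathcal C$ be the finite set of gadgets whose variables occur in $R_{\Gamma_1},\dots,R_{\Gamma_r}$. Let $L$ be an upper bound on $k$ and on all degrees in these gadgets. Let $q$ be a large integer. Implicit constants do not depend on $q$.

**Indices.** An *index* is a pair $j=(C,i)$ with $C\in\mathcal C$ and $1\le i\le(|V(C)|-1)q$. We write $C_j=C$, and call $j$ open or closed according to $C$. For $e\in E(C)$, choose sets $Q_{j,e}\subseteq\{1,\dots,q\}$ that are empty outside one spanning tree of $C$ and satisfy
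$$\sum_e|Q_{j,e}|=i.$$
A *role* is a pair $(j,c)$ with $c\in V(C_j)$. There are $\Theta(q)$ roles.

**The base graph.** Greedily assign to the roles distinct integers $\sigma(j,c)\in[0,N_0]$, with $N_0=O(q^3)$, so that ordered pairs of distinct roles have pairwise distinct differences. Let $2N_0<N\le3N_0$, so that the differences stay distinct modulo $N$. We fix $N$ later.

For every index $j$ and every $g\in\mathbb Z_N$, place a *copy* of $C_j$ on $\mathbb Z_N$ by $c\mapsto g+\sigma(j,c)$. From now on, "copy" refers only to these copies. Let $H$ be their union. It has three properties.

- Two distinct vertices lie in at most one common copy.
- Every vertex plays each role in exactly one copy.
- Translations of $\mathbb Z_N$ permute the copies and preserve roles.

Each edge $e$ of $H$ therefore lies in a unique copy, from which it inherits a set $Q_e$.

**Functionals.** Put $m=(L+1)\lceil\log_2q\rceil$ and $W=\mathbb F_2^{q+m}$. Let $W_0$ be the subspace on which the first $q$ coordinates vanish.

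For each role $(j,c)$, independently, choose linear functionals $a_{j,c,e}:W\to\mathbb F_2$, one for each edge $e$ at $c$. If $c$ is an anchor, they are independent and uniform. Otherwise they are uniform subject to $\sum_ea_{j,c,e}=0$. Through its role, each end $p$ of an edge $e$ of $H$ inherits a functional $a_{p,e}$.

**Twists.** Mark one edge of each gadget, choosing an edge at the anchor if the gadget is open. Each copy $\kappa$ receives a bit $t_\kappa$. For open copies these bits are independent and uniform. All copies with the same closed index $j$ receive one bit $t_j$, which we fix later. Put $t_e=t_\kappa$ if $e$ is the marked edge of $\kappa$, and $t_e=0$ for unmarked edges.

**The host.** The graph $G$ has vertex set $\mathbb Z_N\times W$. Vertices $(p,x)$ and $(p',x')$ are adjacent if $e=pp'$ is an edge of $H$ and
$$a_{p,e}(x)+a_{p',e}(x')=t_e,\qquad x_\ell=x'_\ell\ \text{ for all }\ell\in Q_e.\tag{2}$$
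Its order is $n=N2^{q+m}\le2^qq^{O(1)}$.

**Independence.** At any role, the functionals of a balanced edge set sum to zero, while those of an unbalanced set have a uniformly distributed sum. Let $\mathcal I$ be the following event:

> For every choice of between 1 and $L$ distinct roles, and of an unbalanced edge set at each, the sum of all corresponding functionals is nonzero on $W_0$.

There are $O(q^L)$ choices, and each fails with probability $2^{-m}$. Hence $\Pr[\mathcal I]=1-O(1/q)$.

On $\mathcal I$, every $a_{p',e}$ is nonzero on $W_0$, so the equations (2) are linearly independent in $x'$. Thus $G$ is regular of degree
$$d=\sum_j\sum_{e\in E(C_j)}2^{q+m-|Q_{j,e}|}.$$
This number does not depend on $N$ and tends to infinity with $q$.

### A.2 Counting Homomorphisms

For $D\subseteq E(H)$, define
$$\partial_pD=\sum_{e\in D,\ e\ni p}a_{p,e},\qquad \chi_D(x)=(-1)^{\sum_p\partial_pD(x)+\sum_{e\in D}t_e}.$$
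Then $\chi_D=\prod_\kappa\chi_{D\cap E(\kappa)}$. For a closed copy $\kappa$ of index $j$, we have $\chi_{E(\kappa)}=(-1)^{t_j}$. For the open copy $\kappa$ of index $j$ anchored at $p$, we have
$$\chi_{E(\kappa)}(x)=(-1)^{\lambda_j(x)+t_\kappa}=:\varepsilon_j(p,x),\qquad\text{where }\lambda_j=\sum_ea_{j,\circledast,e}.$$

Let $\varphi:A\to H$ be a homomorphism and $Y\subseteq E(A)$. Write $\varphi_*Y$ for the set of edges of $H$ that have an odd number of preimages in $Y$. Put $\partial_uY=\sum_{f\in Y,\,f\ni u}a_{\varphi(u),\varphi(f)}$. Then
$$\partial_p(\varphi_*Y)=\sum_{u\in\varphi^{-1}(p)}\partial_uY.\tag{3}$$

A *flow* over $\varphi$ is a pair $(Y,z)$. Here $z$ assigns to each edge $f$ a linear combination $z_f$ of the coordinates in $Q_{\varphi(f)}$, and we require
$$\partial_uY+\sum_{f\ni u}z_f=0\qquad\text{for all }u\ne\circledast.$$
In particular, $\partial_uY$ vanishes on $W_0$ for all $u\ne\circledast$.

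**Lemma A.2.** *Put $w(\varphi)=|W|^{|V(A)|-1}\prod_{f\in E(A)}2^{-1-|Q_{\varphi(f)}|}$. Then*
$$\mathsf{Hom}(A,G,(p,x))=\sum_{\varphi(\circledast)=p}w(\varphi)\sum_{\text{flows }(Y,z)}\chi_{\varphi_*Y}(x).\tag{4}$$

*Proof.* A homomorphism to $G$ consists of a homomorphism $\varphi$ to $H$ and vectors $x_u\in W$ that satisfy (2) along every edge. Write the indicator of each equation $\xi=0$ as $(1+(-1)^\xi)/2$ and expand the product. The terms are indexed by pairs $(Y,z)$.

Summing over $x_u$ for $u\ne\circledast$ gives $|W|$ if the flow condition holds at $u$, and zero otherwise. For a flow, the functional left at the anchor equals $\sum_u(\partial_uY+\sum_{f\ni u}z_f)$. Each $z_f$ occurs twice in this sum, so by (3) it equals $\sum_{p'}\partial_{p'}(\varphi_*Y)$. ∎

### A.3 The Host Is Uniform

**Lemma A.3.** *Assume $\mathcal I$. If $A$ has treewidth at most $k$, then $\varphi_*Y$ is a union of copies of soft gadgets for every flow $(Y,z)$. Consequently, $G$ is $k$-WL-uniform.*

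*Proof.* Fix a haven for each hard block of each copy. For $S\subseteq V(H)$ with $|S|\le k+1$, call $D\subseteq E(H)$ *$S$-small* if every copy $\kappa$ satisfies:

1. $D\cap E(\kappa)$ is balanced at every vertex of $\kappa$ outside $S$;
2. for every hard block $B$ of $\kappa$, no edge of $D\cap E(B)$ meets $\beta_B(S\cap V(B))$.

The $S$-small sets are closed under symmetric difference. They include every single edge with both ends in $S$, and every $S'$-small set with $S'\subseteq S$.

**Claim 1.** *Let $D$ be $S$-small and $|S\cap V(\kappa)|\le1$. Then either $D\cap E(\kappa)=\emptyset$, or $\kappa$ is soft and $E(\kappa)\subseteq D$.*

*Proof of claim.* Every edge of $\kappa$ meets $\kappa-S$. If $\kappa$ is soft, then $\kappa-S$ is connected and (★) applies. Otherwise, by Lemma A.1, each component of $\kappa-S$ contains the anchor or some $B-S$ with $B$ hard. Since $B$ is 2-connected, $B-S=\beta_B(S\cap V(B))$. In both cases, (★) and condition 2 show that no edge of $D\cap E(\kappa)$ meets the component. ◁

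**Claim 2.** *Let $D$ be $S$-small and $S'\subseteq S$. If $\partial_pD$ vanishes on $W_0$ for all $p\in S\setminus S'$, then $D$ is $S'$-small.*

*Proof of claim.* Let $p\in S\setminus S'$. By Claim 1, a copy in which $D$ is unbalanced at $p$ contains a second vertex of $S$. There are at most $k\le L$ such copies, and $p$ plays different roles in them. All other copies contribute zero to $\partial_pD$. By $\mathcal I$, no such copy exists. This gives condition 1 for $S'$.

The connected set $\beta_B(S'\cap V(B))$ avoids $S'$ and contains $\beta_B(S\cap V(B))$. It therefore meets an edge of $B$ outside $D$. Now (★) gives condition 2 for $S'$. ◁

Take a tree decomposition of $A$ of width at most $k$, rooted at a bag that contains $\circledast$. Assign each edge to one bag containing both its ends. For a node $\nu$, let $U_\nu$ be its bag, and let $Y_\nu$ consist of the edges of $Y$ assigned within its subtree. Let $U'_\nu$ be the intersection of $U_\nu$ with the parent bag, or $\{\circledast\}$ at the root.

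We show by induction from the leaves that $\varphi_*Y_\nu$ is $\varphi(U'_\nu)$-small. By the closure properties and the induction hypothesis, it is $\varphi(U_\nu)$-small. Consider a vertex $u\notin U'_\nu$. Either $u$ meets no edge of $Y_\nu$, or $u\ne\circledast$ and all its $Y$-edges lie in $Y_\nu$. In both cases $\partial_uY_\nu$ vanishes on $W_0$. Equation (3) and Claim 2 complete the induction.

Thus $\varphi_*Y$ is $\{\varphi(\circledast)\}$-small. By Claim 1 it is a union of soft copies.

Each sign in (4) is therefore a product of factors $(-1)^{t_j}$ with $j$ closed. It does not depend on $x$ and does not change when $\varphi$ is translated. Translation also preserves weights and flows. So (4) is independent of $(p,x)$, and Fact 3.1 applies. ∎

### A.4 The Basis Terms Spell Out Binary Digits

Let $A$ be a connected anchored graph with at least one edge and maximum degree at most $L$. Fix $\varphi:A\to H$.

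For $u\in V(A)$ and a copy $\kappa$ through $\varphi(u)$, let $Y_{u,\kappa}$ consist of the edges of $\kappa$ that are images of an odd number of $Y$-edges at $u$. Say that $Y$ is *balanced at $u$* if every $Y_{u,\kappa}$ is balanced at $\varphi(u)$. Call $(Y,z)$ a *formal flow* if, at every $u\ne\circledast$, the set $Y$ is balanced and $\sum_{f\ni u}z_f=0$. This notion does not depend on the functionals or the twists.

If $Y$ is balanced at $u$, then $\partial_uY=0$. If it is not, then on $\mathcal I$ the functional $\partial_uY$ is nonzero on $W_0$, because the edges at $u$ involve at most $L$ roles. Hence **on $\mathcal I$, the flows are exactly the formal flows**.

The edges of $\varphi_*Y\cap E(\kappa)$ at a vertex $p'$ form the symmetric difference of the sets $Y_{u,\kappa}$ with $\varphi(u)=p'$. So, for a formal flow,
$$\varphi_*Y\cap E(\kappa)\text{ is balanced at every vertex of }\kappa\text{ other than }\varphi(\circledast).\tag{5}$$

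**Lemma A.4.** *Let $(Y,z)$ be a formal flow with $E(\kappa)\subseteq\varphi_*Y$, and suppose that $|E(\kappa)|\ge|E(A)|$. Then $\varphi$ is an isomorphism from the underlying graph of $A$ onto that of $\kappa$, and $Y=E(A)$ and $z=0$. If $\kappa$ has index $(C,i)$, then*
$$w(\varphi)=|W|^{|V(C)|-1}\,2^{-|E(C)|}\,2^{-i}.$$

*Proof.* Counting edges shows that $Y=E(A)$ and that $\varphi$ maps $E(A)$ bijectively onto $E(\kappa)$. For $u\ne\circledast$, the set $Y_{u,\kappa}$ is nonempty and balanced, so it consists of all edges of $\kappa$ at $\varphi(u)$. No other vertex can then have the same image as $u$. Hence $\varphi$ is injective, and so it is an isomorphism.

For each coordinate, the edges $f$ such that $z_f$ uses it form a forest, by the choice of the sets $Q_{j,e}$. All non-anchor vertices have even degree in this forest, so it has no edges. The formula for $w(\varphi)$ follows from $\sum_e|Q_{j,e}|=i$. ∎

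Conversely, every isomorphism onto a copy carries the formal flow $(E(A),0)$, provided it respects anchors when the copy is open.

**Global variables.** Let $T\in\mathcal C$ be closed, and anchor it arbitrarily. Assume $\mathcal I$ and average (4) over all $(p,x)$. A formal flow survives exactly when $\partial_\circledast Y=0$, that is, when $Y$ is also balanced at $\circledast$. Then $\varphi_*Y$ is balanced everywhere, so by (★) it is a union of closed copies. Lemma A.4 gives
$$\tau_T=K_T\sum_i2^{-i}(-1)^{t_{(T,i)}}+g_T.\tag{6}$$
Here $K_T>0$ is a constant. For fixed $q$ and $N$, the term $g_T$ depends only on the bits of closed gadgets with fewer edges than $T$. In particular, the right-hand side of (6) does not depend on the functionals or on the twists of open copies.

**Node variables.** Let $P\in\mathcal C$ be open. For $v=(p,x)$, define $\widetilde X_P(v)$ by the right-hand side of (4), with $A=P$ and with formal flows in place of flows. This is defined whether or not $\mathcal I$ holds. On $\mathcal I$ it equals $\mathsf{Hom}(P,G,v)$.

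Fix the closed twists and the functionals at all non-anchor roles. Let $D=\varphi_*Y$ for a formal flow, and consider the factor $\chi_{D\cap E(\kappa)}(x)$ of each copy $\kappa$.

- Suppose $\kappa$ is open and anchored at $p$. Since $\kappa-p$ is connected, (5) and (★) show that the factor is $1$ or $\varepsilon_j(v)$, where $j$ is the index of $\kappa$.
- Suppose $\kappa$ is open and anchored elsewhere. By (5), $D$ contains no edge of $\kappa$ at its anchor. The factor involves neither the twist nor the anchor functionals of $\kappa$, so it is already fixed.
- Suppose $\kappa$ is closed. Then the factor is already fixed.

Lemma A.4 now gives
$$\widetilde X_P(v)=K_P\sum_{i=1}^{(|V(P)|-1)q}2^{-i}\varepsilon_{(P,i)}(v)+g_{P,v}.\tag{7}$$
Here $K_P>0$, and $g_{P,v}$ is a fixed function of the signs $\varepsilon_j(v)$ of open gadgets with fewer edges than $P$.

### A.5 Theorem 4.3

We use the following form of the Schwartz–Zippel lemma.

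**Lemma A.5.** *Let $Z_1,\dots,Z_s$ be finitely supported random variables. Suppose that each $Z_i$, conditioned on any values of the earlier ones, takes no value with probability above $\delta$. Then a nonzero polynomial of degree at most $\Delta$ vanishes at $(Z_1,\dots,Z_s)$ with probability at most $\Delta\delta$.*

*Proof.* Let $h$ be the degree in the last variable. By induction, the leading coefficient vanishes with probability at most $(\Delta-h)\delta$. When it does not vanish, at most $h$ values of $Z_s$ are roots. ∎

*Proof of Theorem 4.3.* We first fix the global variables. View each $R_{\Gamma_i}$ as a polynomial in the node variables, and choose a nonconstant monomial with nonzero coefficient. The product of these $r$ coefficients is a nonzero polynomial $\Psi(n,d,\tau)$.

Since $d\to\infty$, the polynomial $\Psi(\cdot,d,\cdot)$ is nonzero for large $q$. It becomes identically zero in $\tau$ for only boundedly many values of $n$. As $d$ does not depend on $N$, we can choose $N$ so that $\Psi(n,d,\cdot)\not\equiv0$.

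Now choose the closed twists uniformly at random, and order the closed gadgets by their number of edges. Distinct sign vectors give distinct sums $\sum_i\pm2^{-i}$. So the values (6) satisfy the hypothesis of Lemma A.5 with $\delta=2^{-q}$. For large $q$, some choice therefore has $\Psi(n,d,\tau)\ne0$. Fix this choice. Substituting these values into $R_{\Gamma_i}$ leaves a nonconstant polynomial $R_i$ in the node variables, of degree bounded independently of $q$.

Next, let $v=(p,x)$ and $v'=(p',x')$ be distinct vertices. Condition on the functionals at non-anchor roles. We do not condition on $\mathcal I$. The pairs $(\varepsilon_j(v),\varepsilon_j(v'))$ are independent over the open indices $j$, and each is uniform on $\{\pm1\}^2$:

- If $p\ne p'$, the two signs use independent twists.
- If $p=p'$, then $x\ne x'$, so $\lambda_j(x+x')$ is uniform and independent of the common twist.

Condition further on all signs at $v'$. This fixes $R_i(\widetilde X(v'))$ and leaves the signs at $v$ independent and uniform. Order the open gadgets by their number of edges. Each has at least four vertices, so by (7) the variables $\widetilde X_P(v)$ satisfy the hypothesis of Lemma A.5 with $\delta=2^{-3q}$. Hence
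$$\Pr\big[R_i(\widetilde X(v))=R_i(\widetilde X(v'))\big]=O(2^{-3q}).$$

There are at most $rn^2\le2^{2q}q^{O(1)}$ triples $(i,v,v')$. So with probability $1-o(1)$, the event $\mathcal I$ holds and none of these equalities occurs. In that case $G$ is $k$-WL-uniform by Lemma A.3. By Proposition 4.2, $\Gamma_i(G,v)=R_i(\widetilde X(v))$, which is injective in $v$. Letting $q\to\infty$ gives infinitely many graphs. ∎

### A.6 The Corollaries and Theorem 4.6

*Proof of Corollary 4.4.* If all graphs in $\mathsf{Spasm}(F)$ have treewidth at most $k$, then (1) and Fact 3.1 show that the counts are constant on uniform graphs.

Otherwise, for every anchoring of $F$, some anchored quotient has a hard block. We may assume that this block lies in the component of the anchor: if it does not, identify the anchor with one of its vertices. The monomial of this quotient contains a node variable.

By Proposition 4.2, all quotients with this monomial have the same number of vertices. By (1), their coefficients have the same sign, also across different anchorings of $F$. So the monomial survives in the normal form, and Theorem 4.3 applies. ∎

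*Proof of Corollary 4.5.* The statement for $\mathsf{Hom}$ follows directly from Proposition 4.2 and Theorem 4.3.

Let $A$ be an anchoring of a graph $F$ with $s$ vertices. Inclusion–exclusion over the non-edges of $F$, followed by (1), expands $\mathsf{IndSub}(A,G,v)$ into graphs with at most $s$ vertices. The coefficient of $K_s$ is $(-1)^{\binom s2-|E(F)|}/|\mathrm{Aut}(A)|$, and its sign does not depend on the anchoring.

If $s\le k+1$, every basis graph has treewidth at most $k$. If $s\ge k+2$, the monomial $X_{K_s}$ arises only from $K_s$, so it survives and Theorem 4.3 applies. ∎

*Proof of Theorem 4.6.* Anchored homomorphism counts of edges and cycles are constant on walk-regular graphs, so the proof of Proposition 4.2 is unchanged. Apart from Lemma A.3, the other proofs use only that bridges are soft and that hard blocks are 2-connected with at least four vertices. Both remain true. We take $L\ge2$ and show that, on $\mathcal I$, the regular graph $G$ is walk-regular.

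Let $A$ be an anchored cycle of any length, and let $(Y,z)$ be a flow over $\varphi$, with $p=\varphi(\circledast)$. Since $A$ has maximum degree 2, this is a formal flow.

Suppose that $\varphi_*Y$ contains an edge of a copy $\kappa$ that is not soft. By (5) and (★), it contains all edges of $\kappa$ that meet some component $K$ of $\kappa-p$, and $K$ does not contain the anchor. By Lemma A.1, $K$ contains $B-p$ for a hard block $B$. A 2-connected graph other than a cycle has at least two vertices of degree at least 3. So $K$ contains a vertex $c$ of degree at least 3 in $\kappa$.

For each $u\in\varphi^{-1}(c)$, the set $Y_{u,\kappa}$ is balanced and has at most two edges, so it is empty. Hence $\varphi_*Y$ contains no edge of $\kappa$ at $c$, a contradiction.

Thus $\varphi_*Y$ is a union of soft copies. As at the end of Lemma A.3, $\mathsf{Hom}(A,G,v)$ is independent of $v$, and $G$ is walk-regular. The criterion for $F$-degrees follows as in Corollary 4.4. ∎
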